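# Sharp Small-Step Tail Exponents for the Hitting Time of Distributed Momentum SGD on Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that distributed momentum stochastic gradient descent (mSGD) has not reached a small gradient after $n$ iterations. The loss is bounded, smooth and possibly non-convex, with bounded gradients. The noise has finite variance and may be correlated across workers. Let $\epsilon$ be a constant step, $\alpha$ the momentum, $k$ the communication period, $\lambda$ the mixing factor, and $\gamma=\epsilon/(1-\alpha)$. We prove that the worst-case exponential decay rate is asymptotic to
$$\min\Big\{c\,\gamma\ln\tfrac1\gamma,\ \ 2\ln\tfrac1\alpha,\ \ \tfrac2k\ln\tfrac1\lambda\Big\},$$
with an explicit constant $c$. This holds when $\gamma$ is small compared with $1-\alpha$ and $(1-\lambda)/k$. Sharpness of the last term requires an eigenvector condition on the network. For a fixed network and period, as $\epsilon\to0$, the best rate over all $\alpha\in[0,1)$ is asymptotic to the square root of the rate without momentum. For steps that tend to zero no faster than $1/n$, a fixed momentum multiplies the exponent by $(1-\alpha)^{-1}$, rather than the previously stated $(1-\alpha)^{-2}$.

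## I. Introduction

In distributed learning, $m$ workers minimize $g=\frac1m\sum_{i=1}^m g_i$ over $\mathbb R^N$ by taking local stochastic gradient steps and periodically mixing their models [1]. Heavy-ball momentum [2] is usually added to the local steps. Standard guarantees for the resulting method have the same order as those without momentum [3].

Cheng, Jin, Qiao and Zhang [4] analyze the last iterate of this method and propose to measure the benefit of momentum through a hitting time. Let $\tau$ be the first iteration at which the squared gradient norm falls below a level $a$. For bounded losses, finite-variance noise and non-increasing steps, their Theorem II.3 states that
$$P(\tau\ge n)=O\Big(\exp\Big(-\frac{s}{(1-\alpha)^2}\sum_{j\le n}\epsilon_j\Big)\Big).\tag{1}$$
In their proof, $s$ is $2a$ divided by the bound on the loss. They conclude that more momentum makes a long wait less likely. We ask for the best possible bound of this type.

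Other tail results concern different settings.

- **Bounded noise or clipping.** Armacki et al. [5] study the same event on one machine, without momentum or a bounded loss. They obtain exponents of order $n/\ln n$ for SGD with bounded noise and $n/\ln^2 n$ for clipped SGD with finite variance. These are tight up to logarithms.
- **Unclipped SGD with finitely many moments.** Wu [6] bounds the averaged squared gradient with polynomially small failure probability. Li et al. [7] find the polynomial tail of the last iterate near a stable point. Wang, Oh and Rhee [8] analyze how large jumps cause exits from basins.
- **Persistence of scalar processes.** One large innovation can keep an autoregressive sequence positive for a long time [9], [10]. Repeated large jumps can keep a sample average in an interval [11].

None of these determines the tail of $\tau$ for the iteration of [4].

**Our Contributions.** We keep the bounded-loss setting of [4] and allow any noise moment of order $p\in(1,2]$.

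- We determine the worst-case tail exponent, including its leading constant, when the effective step is small relative to the memory of the iteration. It is the minimum of a step term, a momentum term and a network term. One-dimensional examples attain each term, the last under an eigenvector condition.
- For a fixed network, finite variance and a small constant step, we show that the best momentum improves the exponent to its **square root**. Momentum beyond this optimum makes the worst-case tail heavier.
- We show that (1) fails for constant steps if $s$ is independent of $\epsilon$ and $\alpha$. For vanishing steps with $\inf_n n\epsilon_n>0$, the sharp exponent is proportional to $(1-\alpha)^{-1}\sum_j\epsilon_j\ln(1/\epsilon_j)$, which exceeds the exponent in (1) by an unbounded factor.

The examples adapt the large-jump mechanisms of [9]–[11]. The upper bound uses exponential drift analysis [12] and the standard auxiliary sequence for momentum [3], [4]. Its additional ingredient is a convolution inequality that controls the memory of momentum and mixing on the exponentially rare event $\{\tau>n\}$.

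## II. Main Results

### A. Definitions of Hitting Time and Tail Exponent

Let $\bar x_n$ be the average of the workers' models, and set
$$\tau=\inf\{n\ge1:\|\nabla g(\bar x_n)\|^2<a\}.$$
The statement in [4] writes a local gradient here, but its proof uses $\nabla g(\bar x_n)$. We follow the proof.

For a constant step $\epsilon$ and a given network and period, the **worst-case tail exponent** is
$$\Lambda(\epsilon,\alpha)=\inf\ \liminf_{n\to\infty}-\frac1n\ln P(\tau>n).$$
The infimum runs over all *instances*: dimensions, losses, noise processes and deterministic initial points satisfying Assumption II.1 below. A larger $\Lambda$ is better. It describes the far tail of $\tau$, not its typical value.

### B. General Momentum-Based Iteration

The rows of $X_n\in\mathbb R^{m\times N}$ are the local models $x_n^{(i)}$, and the rows of $G_n$ are $\nabla g_i(x_n^{(i)})$. With noise $\xi_n\in\mathbb R^{m\times N}$, $\alpha\in[0,1)$ and $v_0=0$, the iteration of [4] is
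$$v_n=\alpha v_{n-1}+\epsilon_n(G_n+\xi_n),\qquad X_{n+1}=W_n(X_n-v_n).\tag{2}$$
Here $W_n=W$ if $k$ divides $n$, and $W_n=I$ otherwise. The matrix $W$ is symmetric and doubly stochastic, and
$$\lambda:=\|W-J\|<1,\qquad J=\mathbf 1\mathbf 1^\top/m.$$
Periodic simple averaging is the case $W=J$, and single-machine mSGD is the case $m=1$.

A bar denotes the mean of the rows, and $|X|=\|X\|_F/\sqrt m$. We write
$$\gamma_n=\frac{\epsilon_n}{1-\alpha},\qquad T=\frac1{1-\alpha}+\frac k{1-\lambda},\qquad \omega=\min\Big\{\ln\frac1\alpha,\ \frac1k\ln\frac1\lambda\Big\},$$
with $\ln(1/0)=\infty$. These are the effective step, the memory length and the forgetting rate.

### C. Tail Bounds

Fix $L,M,\sigma,\Delta>0$, $p\in(1,2]$ and $0<a<\min\{M^2,L\Delta\}$. We call these the *class constants*.

**Assumption II.1.**

1. Each $\nabla g_i$ is $L$-Lipschitz and has norm at most $M$, and $0\le g\le\Delta$.
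2. The noise is adapted to a filtration $(\mathcal F_n)$, with $\mathbb E[\xi_n\mid\mathcal F_{n-1}]=0$ and $\mathbb E[|\xi_n|^p\mid\mathcal F_{n-1}]\le\sigma^p$.

**Assumption II.2.** The steps $\epsilon_n$ are deterministic, positive and non-increasing, and $\sum_n\epsilon_n=\infty$.

For $p=2$, Assumption II.1 is the setting of (1), up to the normalization of norms. As in [4], the workers' noises need not be independent. Define
$$D=\Delta-\frac aL,\qquad c=\frac{(p-1)a}{D},\qquad \Phi(\gamma)=c\,\gamma\ln\frac1\gamma,\qquad \Psi(\gamma)=\min\{\Phi(\gamma),\,p\omega\}.$$
In the next two theorems, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on everything except $n$.

**Theorem II.1.** *For each $\eta\in(0,1)$ there is $\delta>0$, depending only on $\eta$ and the class constants, with the following property. If Assumptions II.1–II.2 hold and $\gamma_{n_0}T\le\delta$ for some $n_0$, then*
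$$P(\tau>n)=O\Big(\gamma_n^{1-p}\exp\Big(-(1-\eta)\sum_{j\le n}\Psi(\gamma_j)\Big)\Big).$$

To show that the network term is sharp, we need a slowest mode of $W$ that involves every worker.

**Assumption II.3.** Either $\lambda=0$, or $Wu=\lambda u$ for some vector $u$ with no zero entry.

This holds for $W=\lambda I+(1-\lambda)J$. It also holds for the ring with weights $\frac14,\frac12,\frac14$, where one can take $u_i=\cos(2\pi i/m+\varphi)$ with a generic phase $\varphi$.

**Theorem II.2.**

1. *For each $\eta\in(0,1)$ there is $\delta>0$, depending only on $\eta$ and the class constants, with the following property. If Assumption II.2 holds and $\gamma_{n_0}\le\delta$ for some $n_0$, then Example 1 of Section III satisfies*
$$P(\tau>n)=\Omega\Big(\gamma_n^{p}\exp\Big(-(1+\eta)\sum_{j\le n}\Phi(\gamma_j)\Big)\Big).$$
2. *For all $\epsilon,\alpha,W,k$, we have $\Lambda(\epsilon,\alpha)\le p\ln(1/\alpha)$.*
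3. *Under Assumption II.3, for all $\epsilon,\alpha,k$, we have $\Lambda(\epsilon,\alpha)\le(p/k)\ln(1/\lambda)$.*

### D. Sharp Tail Exponents

The two theorems match.

**Theorem II.3.** *Let the step be constant and let Assumption II.3 hold. As $\gamma T\to0$, uniformly in $m,W,k,\alpha$,*
$$\Lambda(\epsilon,\alpha)=(1+o(1))\min\Big\{\frac{(p-1)a}{\Delta-a/L}\,\gamma\ln\frac1\gamma,\ \ p\ln\frac1\alpha,\ \ \frac pk\ln\frac1\lambda\Big\}.\tag{3}$$
*For fixed $W$ and $k$, Assumption II.3 and the third term can both be dropped.*

Momentum increases the first term of (3) and decreases the second. The next theorem optimizes over all momenta, including those for which $\gamma T$ is not small.

**Theorem II.4.** *Fix $W$ and $k$, and let $b_\epsilon=\sqrt{c\,\epsilon\ln(1/\epsilon)/(2p)}$. As $\epsilon\to0$,*
$$\Lambda(\epsilon,0)\sim c\,\epsilon\ln\frac1\epsilon,\qquad \sup_{0\le\alpha<1}\Lambda(\epsilon,\alpha)\sim p\,b_\epsilon.$$
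*Moreover, $\Lambda(\epsilon,1-rb_\epsilon)\sim\min\{r,1/r\}\,p\,b_\epsilon$ for each fixed $r>0$. In particular, for $p=2$,*
$$\sup_{0\le\alpha<1}\Lambda(\epsilon,\alpha)\sim\sqrt{\Lambda(\epsilon,0)}.$$

This comparison holds $\epsilon$ fixed, as in [4]. At equal small effective step $\gamma$, momentum gives no leading-order gain, because SGD with step $\gamma$ already has exponent $(1+o(1))\Phi(\gamma)$. The square root marks how far momentum can enlarge the effective step before its memory of past noise controls the tail.

Formula (3) also gives the communication needed for this gain. Fix $W$ with $\lambda>0$ satisfying Assumption II.3, and take $\alpha=1-b_\epsilon$. Periods $k\le\ln(1/\lambda)/b_\epsilon$ cost nothing to leading order. Longer periods cap the exponent at $(p/k)\ln(1/\lambda)$, whatever the momentum.

We next consider decaying steps, including $\epsilon_n=n^{-q}$ for $0<q\le1$.

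**Theorem II.5.** *Fix $\alpha,W,k$. Let the steps be non-increasing, with $\epsilon_n\to0$ and $\inf_n n\epsilon_n>0$. Every instance satisfies*
$$\liminf_{n\to\infty}\frac{-\ln P(\tau>n)}{\sum_{j\le n}\epsilon_j\ln(1/\epsilon_j)}\ \ge\ \frac{(p-1)a}{(1-\alpha)(\Delta-a/L)}.$$
*For Example 1, the limit exists and equals the right-hand side.*

For these schedules, (1) therefore holds with every $s>0$, so its factor $(1-\alpha)^{-2}$ does not measure the effect of momentum.

For constant steps, take $p=2$ and $1-\alpha=\epsilon^{1/4}$. Then (1) asserts an exponent of at least $s\epsilon^{1/2}$, whereas Example 1 has exponent $O(\epsilon^{3/4}\ln(1/\epsilon))$ as $\epsilon\to0$. Thus no $s>0$ independent of $\epsilon$ and $\alpha$ works, even for this single instance.

## III. Extremal Examples

In all three examples, $N=1$, all workers share one loss, and the noise is additive and i.i.d. in time. Put $\mu=\sqrt a$, $\ell=D/\mu$ and $R=2(\ell+2\mu/L)$. Define a ramp and a bump by
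$$\phi(x)=\int_{-\infty}^x\big(\mu-L\operatorname{dist}(y,[0,\ell])\big)_+\,dy,\qquad \beta(x)=\phi(x)-\phi(x-R/2).$$
The ramp rises from $0$ to $\mu\ell+\mu^2/L=\Delta$ and has slope $\mu$ on $[0,\ell]$. The bump is supported in $(-R,R)$ and has $\beta'(0)=\mu$. Both satisfy item 1 of Assumption II.1.

**Example 1 (repeated setbacks).** Let $g_i=\phi$, $X_1=(\ell/2)\mathbf 1$ and $\xi_n=-\zeta_n\mathbf 1$. Take the law of $\zeta_n$ to have density proportional to $(1+|t|)^{-1-p}\ln^{-2}(e+|t|)$, rescaled so that $\mathbb E|\zeta_n|^p=\sigma^p$.

The iterate descends the ramp in about $D/(a\gamma)$ steps. It can then be returned to the top with probability $\gamma^{p-1+o(1)}$. The loss and the law of $\zeta_n$ do not depend on any parameter of the algorithm.

**Example 2 (one shock stored in the momentum).** Let $\alpha>0$, and choose an integer $q$ with $\alpha^q\le(1-\alpha)/4$. For $j\ge1$, set
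$$A_j=\frac{2(2R+\gamma\mu)}{(1-\alpha)\alpha^{jq}},\qquad y_{j,1}=0,\qquad y_{j,t+1}=y_{j,t}+A_j(1-\alpha)\alpha^{t-1}-\gamma\mu(1-\alpha^t).$$
Let $\mathcal Y=\{y_{j,t}:j\ge1,\ 1\le t\le jq\}$, $g_i=\sum_{y\in\mathcal Y}\beta(\cdot-y)$ and $X_1=0$. The noise takes each value $\pm(A_j/\gamma)\mathbf 1$ with probability $\rho j^{-2}A_j^{-p}$ and is zero otherwise, where $\rho>0$ is small.

After one shock, the iterate hops from slope to slope until its velocity has decayed.

**Example 3 (one shock stored in the network).** Let $\lambda>0$, and let $u$ be as in Assumption II.3. Take $g_i=\beta$, $X_1=0$ and
$$A_j=\frac{R\,\lambda^{-j/k}}{(1-\alpha)\min_i|u_i|}.$$
The noise takes each value $\pm(\mu\mathbf 1+A_ju/\gamma)$ with probability $\rho j^{-2}A_j^{-p}$ and is zero otherwise.

After one shock, every worker sees a flat loss while their average remains on the slope.

**Remark.** The examples use noise that is correlated across workers when $m>1$. For Example 1 this is inessential. Its proof uses only that the $\bar\xi_n$ are i.i.d., centered, have bounded $p$-th moment, and satisfy the density bound (11) below. For fixed $m$, independent rescaled copies of $\zeta_n$ at the workers have these properties. Theorem II.5 is therefore sharp for independent workers too, and its exponent does not improve with $m$.

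## IV. Conclusion

On bounded losses, and for effective steps that are small relative to the memory length, three mechanisms determine the worst-case hitting-time tail of distributed mSGD: repeated setbacks, memory in the momentum, and memory in the network. With finite variance, a fixed network and a small constant step, tuning the momentum improves the exponent to its square root and no further.

We have not determined the exponent when $\gamma T$ is large. We have also not determined whether the two memory terms remain sharp on general networks with independent worker noises.

## Appendix

### A. Useful Lemmas

**Lemma A.1.** *If $\|\nabla g(x)\|^2\ge a$, then $g(x)$ lies in $[a/(2L),\,\Delta-a/(2L)]$, an interval of length $D$.*

*Proof.* Smoothness gives $0\le g(x-\nabla g(x)/L)\le g(x)-\|\nabla g(x)\|^2/(2L)$. The same argument applies to $\Delta-g$. ∎

**Lemma A.2** ([13]). *Martingale differences $V_j$ in a Euclidean space satisfy $\mathbb E\|\sum_jV_j\|^p\le2\sum_j\mathbb E\|V_j\|^p$ for $1\le p\le2$.*

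Reference [13] proves the scalar case. The vector case follows by projecting on an independent standard Gaussian vector $\mathcal G$, since $\mathbb E|\langle x,\mathcal G\rangle|^p$ is a constant multiple of $\|x\|^p$.

Put $U_n=G_n+\xi_n$, and define the auxiliary sequence
$$z_1=\bar x_1,\qquad z_{n+1}=z_n-\gamma_n\bar U_n.$$

**Lemma A.3.** *We have $\bar x_{n+1}=\alpha\bar x_n+(1-\alpha)z_{n+1}$, and*
$$X_n-\mathbf 1z_n^\top=(W_{n-1}\cdots W_1-J)X_1+\sum_{j<n}\gamma_jK_{n,j}U_j.\tag{4}$$
*The matrices $K_{n,j}$ are deterministic and satisfy $\|K_{n,j}\|\le h_{n-j}$, where $\sum_{d\ge1}h_d\le T$. For $\eta\in(0,1)$ and every finite $\kappa\in(0,(1-\eta)\omega]$,*
$$h_d\le\eta^{-1}e^{\kappa(k-d)}.\tag{5}$$

*Proof.* Unrolling (2) gives
$$v_t=(1-\alpha)\sum_{j\le t}\alpha^{t-j}\gamma_jU_j,\qquad X_n=W_{n-1}\cdots W_1X_1-\sum_{t<n}W_{n-1}\cdots W_t\,v_t.$$
Averaging the rows gives $\bar x_n=\bar x_1-\sum_{j<n}\gamma_j(1-\alpha^{n-j})\bar U_j$, which implies the first identity. Subtracting $\mathbf 1z_n^\top$ from $X_n$ gives (4) with
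$$K_{n,j}=\alpha^{n-j}J-(1-\alpha)\sum_{t=j}^{n-1}\alpha^{t-j}(W_{n-1}\cdots W_t-J).$$
The product $W_{n-1}\cdots W_t$ contains at least $\lfloor(n-t)/k\rfloor$ copies of $W$. With the convention $0^0=1$, we may therefore take
$$h_d=\alpha^d+(1-\alpha)\sum_{i=0}^{d-1}\alpha^i\lambda^{\lfloor(d-i)/k\rfloor}=P(Y+Y'\ge d).$$
Here $Y,Y'$ are independent non-negative integer variables with $P(Y\ge i)=\alpha^i$ and $P(Y'\ge i)=\lambda^{\lfloor i/k\rfloor}$ for $i\ge0$. Hence $\sum_{d\ge1}h_d=\mathbb EY+\mathbb EY'\le T$.

Since $\lambda\le e^{-\kappa k}$, we have $P(Y'\ge i)\le e^{\kappa(k-i)}$ for every integer $i$. Thus $h_d\le e^{\kappa(k-d)}\mathbb Ee^{\kappa Y}$. Finally, $\alpha e^\kappa\le\alpha^\eta\le1-\eta(1-\alpha)$, so
$$\mathbb Ee^{\kappa Y}=\frac{1-\alpha}{1-\alpha e^\kappa}\le\frac1\eta.\qquad∎$$

### B. Proof of Theorem II.1

It suffices to take $\eta<1/4$ and prove the bound with $1-4\eta$ in place of $1-\eta$. Below, $C$ depends only on $\eta$ and the class constants, and $\delta$ is chosen small in terms of the same quantities. Put $\gamma_*=\gamma_{n_0}$ and $\nu=\eta(p-1)$. Since $T\ge k\ge1$, we have $\gamma_*\le k\gamma_*\le\delta$.

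Let $I_n$ be the indicator of $\{\tau>n\}$, and let $P_n=\mathbb EI_n$. The variables $I_n$, $X_n$ and $z_n$ are $\mathcal F_{n-1}$-measurable.

**Step 1: a bounded test function.** Choose a non-decreasing $C^2$ function $\chi:\mathbb R\to[-(1+\eta)D,0]$ whose derivative has compact support and equals $1$ on the interval of Lemma A.1. Put $f=\chi\circ g$. Then $\nabla f$ is bounded by $C$ and is $C$-Lipschitz. Moreover, $\nabla f=\nabla g$ wherever $\|\nabla g\|^2\ge a$.

For $n\ge n_0$, define
$$\theta_n=\frac{(1-\eta)(p-1)}{(1+\eta)D}\ln\frac1{\gamma_n},\qquad \psi_n=e^{\theta_nf},\qquad F_n=\mathbb E[I_n\psi_n(z_n)].$$
For small $\delta$ we have $\theta_n\ge1$ and $a\theta_n\gamma_n\le1$. Since $f\le0$ and $\theta_n$ is non-decreasing, $\psi_{n+1}\le\psi_n$. Also $\gamma_n^{p-1-\nu}\le\psi_n\le1$, so
$$\gamma_n^pP_n\le\gamma_n^{1+\nu}F_n.\tag{6}$$
The gradient $\nabla\psi_n=\theta_n\psi_n\nabla f$ is bounded by $C\theta_n$ and is $C\theta_n^2$-Lipschitz. Using $\min\{t,t^2\}\le t^p$ for $t\ge0$, we obtain, for all $z$ and $y$,
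$$\psi_n(z+y)\le\psi_n(z)+\langle\nabla\psi_n(z),y\rangle+C\theta_n^2\|y\|^p.\tag{7}$$

**Step 2: the drift before $\tau$.** Let $e_n=|X_n-\mathbf 1z_n^\top|$. Orthogonality gives
$$e_n^2=\|\bar x_n-z_n\|^2+|X_n-\mathbf 1\bar x_n^\top|^2.$$
Therefore $\|\nabla f(z_n)-\nabla f(\bar x_n)\|\le Ce_n$ and $\|\bar G_n-\nabla g(\bar x_n)\|\le Le_n$. On $\{\tau>n\}$, it follows that
$$\langle\nabla f(z_n),\bar G_n\rangle\ge a-Ce_n.$$

Put $Z_n=|\sum_{j<n}\gamma_jK_{n,j}\xi_j|$. In (4), the gradient terms with $j\ge n_0$ have total norm at most $M\gamma_*T\le M\delta$. The initial term and the gradient terms with $j<n_0$ are bounded by a deterministic sequence tending to zero. So there is a deterministic $n_1\ge n_0$ such that $e_n\le Z_n+2M\delta$ for $n\ge n_1$.

For small $\delta$, Young's inequality now gives
$$\langle\nabla f(z_n),\bar G_n\rangle\ge(1-\eta)a-CZ_n^p\qquad\text{on }\{\tau>n\},\ n\ge n_1.$$
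We have $F_{n+1}\le\mathbb E[I_n\psi_n(z_{n+1})]$. Apply (7) with $y=-\gamma_n\bar U_n$, condition on $\mathcal F_{n-1}$, and use (6) and $\psi_n\le1$. For $n\ge n_1$ this yields
$$F_{n+1}\le\big(1-(1-\eta)a\theta_n\gamma_n\big)F_n+C\theta_n\gamma_n\big(\mathbb E[I_nZ_n^p]+\theta_n\gamma_n^\nu F_n\big).\tag{8}$$

**Step 3: the memory on the survival event.** If $I_n=1$, then $I_j=1$ for all $j<n$. The variables $I_jK_{n,j}\xi_j$ are martingale differences in $j$. By Lemma A.2,
$$\mathbb E[I_nZ_n^p]\le\mathbb E\Big|\sum_{j<n}\gamma_jI_jK_{n,j}\xi_j\Big|^p\le2\sigma^p\sum_{j<n}\gamma_j^p\,h_{n-j}^p\,P_j.\tag{9}$$

Put $\Psi_*=\Psi(\gamma_*)$. We have $\omega\ge1/T\ge\gamma_*/\delta$, and $c\ln(1/\gamma_*)\ge1$ for small $\delta$. Hence $\Psi_*\ge\gamma_*$. Also, for small $\delta$,
$$k\Psi_*\le c\delta\ln(1/\gamma_*)\le(\nu/2)\ln(1/\gamma_*).$$
Taking $\kappa=(1-\eta)\Psi_*/p$ in (5) therefore gives
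$$h_d^p\le C\gamma_*^{-\nu/2}e^{-(1-\eta)\Psi_*d}.\tag{10}$$

**Step 4: induction.** For $n\ge n_0$, let
$$\Pi_n=\exp\Big(-(1-4\eta)\sum_{j=n_0}^{n-1}\Psi(\gamma_j)\Big).$$
The function $\Psi$ is positive and non-decreasing on $(0,1/e)$. Thus $\Pi_j\le\Pi_ne^{(1-4\eta)\Psi_*(n-j)}$ for $n_0\le j\le n$. By the case $j=n_0$ and (10), the finitely many terms of (9) with $j<n_0$ sum to at most $B\Pi_n$, where $B$ does not depend on $n$.

Choose $H$ so large that $F_j\le H\Pi_j$ for $n_0\le j\le n_1$. Suppose that this bound holds up to some $n\ge n_1$. By (6) and (10), the terms of (9) with $j\ge n_0$ sum to at most
$$C\gamma_*^{1+\nu/2}H\Pi_n\sum_{d\ge1}e^{-3\eta\Psi_*d}\le\frac{C\gamma_*^{1+\nu/2}}{3\eta\Psi_*}H\Pi_n\le C\gamma_*^{\nu/2}H\Pi_n.$$
Substitution in (8) gives
$$F_{n+1}\le H\Pi_n\Big[1-\theta_n\gamma_n\Big((1-\eta)a-C\big(B/H+\gamma_*^{\nu/2}+\theta_n\gamma_n^\nu\big)\Big)\Big].$$
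Take $\delta$ small enough that $C(\gamma_*^{\nu/2}+\theta_n\gamma_n^\nu)\le\eta a/2$ for all $n\ge n_0$. Take $H$ large enough that $CB/H\le\eta a/2$ as well. The bracket is then at most
$$1-(1-2\eta)a\theta_n\gamma_n=1-\frac{(1-2\eta)(1-\eta)}{1+\eta}\Phi(\gamma_n)\le e^{-(1-4\eta)\Psi(\gamma_n)}.$$
Hence $F_{n+1}\le H\Pi_{n+1}$, which completes the induction.

By (6), $P_n\le H\gamma_n^{1-p}\Pi_n$. Restoring the indices $j<n_0$ and $j=n$ changes the exponent by a bounded amount. ∎

### C. Proof of Theorem II.2

**Part 1.** It suffices to take $\eta<1/20$ and obtain, in place of $1+\eta$, a factor that tends to $1$ as $\eta\to0$. The density $\pi$ of $\zeta_n$ satisfies
$$\pi(t)\ge c_0(1+|t|)^{-1-p-\eta},\tag{11}$$
where $c_0>0$ depends only on $\eta,p,\sigma$. In Example 1,
$$z_{t+1}=z_t-\gamma_t\bar G_t+\gamma_t\zeta_t,\qquad 0\le\bar G_t\le\mu.$$
By Lemma A.3, $\bar x_t$ is a convex combination of $z_1,\dots,z_t$. So $\tau>n$ whenever $z_1,\dots,z_n\in[0,\ell]$.

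Put $w=\eta\ell$, and take $\delta\le w/(2\mu)$. Since $\pi$ is positive, with positive probability $z_1,\dots,z_{n_0}$ all lie in $[2w,\ell-w]$.

Divide the indices from $n_0$ onward into consecutive *blocks*, each with $\mu\sum\gamma_t\in[\ell-7w,\ell-6w]$. In each block choose an initial *window* $\{t_0,\dots,t_1\}$ with $\mu\sum\gamma_t\in[w/2,w]$.

Call the noise *quiet from $t$* if all partial sums of $\gamma_j\zeta_j$, starting at $t$ and ending within the block, lie in $[-w,w]$. This event is independent of the earlier noise. By Doob's inequality and Lemma A.2, its complement has probability at most $2\sigma^p\delta^{p-1}\ell/(\mu w^p)$. This is at most $1/2$ for small $\delta$.

Consider one block, and condition on a past with $z_{t_0}\in[2w,\ell-w]$. Say that a step $t$ of the window *lands* if $z_{t+1}\in[\ell-3w,\ell-2w]$. Let $Q_t$ be the event that $z_{t_0},\dots,z_t\in[0,\ell]$ and no earlier step of the window lands. Let $S$ be the disjoint union, over the window, of the events $Q_t\cap\{t\text{ lands}\}$.

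If the noise is quiet from $t_0$, then $z$ stays in $[0,\ell]$ throughout the window, so $Q_t$ or $S$ occurs. Thus $P(Q_t)\ge\frac12-P(S)$.

On $Q_t$, step $t$ lands when $\zeta_t$ falls in an interval determined by the past. This interval has length $w/\gamma_t$ and lies in $[-2\ell/\gamma_t,2\ell/\gamma_t]$. By (11), its probability is at least $c_1\gamma_t^{p+\eta}$, where $c_1>0$ depends only on $\eta$ and the class constants. Therefore either $P(S)\ge1/4$, or
$$P(S)\ge\frac{c_1}4\sum_{t=t_0}^{t_1}\gamma_t^{p+\eta}\ge\frac{c_1w}{8\mu}\,\gamma_{t_1}^{p-1+\eta}.$$
In both cases, $P(S)\ge2\gamma_{t_1}^{p-1+2\eta}$ for small $\delta$.

After the first landing, the noise is quiet with conditional probability at least $1/2$. The remaining drift is downward and at most $\ell-6w$. On this event, $z$ stays in $[2w,\ell-w]$ up to and including the first index of the next block. So the block is survived, and the starting condition is restored, with probability at least $\gamma_{t_1}^{p-1+2\eta}$.

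The part of the block after the window has $\sum\gamma_j\ge(1-8\eta)D/a$, and $\gamma_j\le\gamma_{t_1}$ there. Hence
$$\sum_{j\in\text{block}}\Phi(\gamma_j)\ge(1-8\eta)(p-1)\ln(1/\gamma_{t_1}).$$
Multiply the conditional bounds over the blocks preceding the one that contains $n$. That last block contributes at least $1/2$ if $n\le t_1$, and at least $\gamma_n^p$ otherwise. We obtain
$$P(\tau>n)=\Omega\Big(\gamma_n^p\exp\Big(-\frac{p-1+2\eta}{(1-8\eta)(p-1)}\sum_{j\le n}\Phi(\gamma_j)\Big)\Big).$$
The fraction tends to $1$ as $\eta\to0$, as required.

**Part 2.** There is nothing to prove if $\alpha=0$. Otherwise use Example 2. For $1\le t<jq$, the choice of $A_j$ gives
$$2R\le\tfrac12A_j(1-\alpha)\alpha^{t-1}\le y_{j,t+1}-y_{j,t}\le A_j(1-\alpha)\alpha^{t-1}.$$
The points $y_{j,t}$ with $2\le t\le jq$ therefore lie in $[(1-\alpha)A_j/2,\,A_j]$. The next such interval begins at $(1-\alpha)A_{j+1}/2\ge2A_j$. Thus distinct points of $\mathcal Y$ are at least $2R$ apart.

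The bumps consequently have disjoint supports. The loss satisfies Assumption II.1, and $g'=\mu$ on $\mathcal Y$. Since $\sum_jj^{-2}<\infty$, both $\mathbb E|\xi_1|^p$ and $P(\xi_1\ne0)$ tend to zero with $\rho$. Given $\eta>0$, choose $\rho$ so that $\mathbb E|\xi_1|^p\le\sigma^p$ and $P(\xi_1=0)\ge e^{-\eta}$.

Let $j=\lceil n/q\rceil$. Suppose that $\xi_1=-(A_j/\gamma)\mathbf 1$ and $\xi_2=\dots=\xi_n=0$. Induction in (2), using $W\mathbf 1=\mathbf 1$, gives for $t\le n$
$$X_t=y_{j,t}\mathbf 1,\qquad v_t=\big(\gamma\mu(1-\alpha^t)-A_j(1-\alpha)\alpha^{t-1}\big)\mathbf 1.$$
So $\tau>n$ on this event, and
$$P(\tau>n)\ge\rho j^{-2}A_j^{-p}e^{-\eta n}=\Omega\big(n^{-2}\alpha^{pn}e^{-\eta n}\big).$$
Hence $\Lambda\le p\ln(1/\alpha)+\eta$ for every $\eta>0$.

**Part 3.** There is nothing to prove if $\lambda=0$. Otherwise use Example 3, with $\rho$ chosen as in Part 2. Since $W$ is symmetric and $\lambda\ne1$, we have $\bar u=0$.

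Suppose that $\xi_1=-(\mu\mathbf 1+A_nu/\gamma)$ and $\xi_2=\dots=\xi_n=0$. Since $G_1=\mu\mathbf 1$, we have $U_1=-A_nu/\gamma$. Let $2\le t\le n$, and assume that $G_2=\dots=G_{t-1}=0$. Then
$$X_t=A_n(1-\alpha)\sum_{i=1}^{t-1}\alpha^{i-1}W_{t-1}\cdots W_i\,u.$$
Every summand is a non-negative multiple of $u$. The term $i=1$ shows that the total coefficient is at least
$$A_n(1-\alpha)\lambda^{n/k}=R/\min_i|u_i|.$$
All workers are therefore outside the support of $\beta$, and $G_t=0$.

By induction, $X_t$ is a multiple of $u$ for all $t\le n$. Hence $\bar x_t=0$ and $g'(\bar x_t)^2=a$. It follows that
$$P(\tau>n)=\Omega\big(n^{-2}\lambda^{pn/k}e^{-\eta n}\big),$$
so $\Lambda\le(p/k)\ln(1/\lambda)+\eta$ for every $\eta>0$. ∎

### D. Proof of Theorem II.3

Fix $\eta\in(0,1)$, and let $\gamma T$ be smaller than the thresholds $\delta$ in Theorems II.1 and II.2. Since $\gamma\le\gamma T$, these theorems give
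$$(1-\eta)\Psi(\gamma)\le\Lambda\le\min\{(1+\eta)\Phi(\gamma),\,p\omega\}\le(1+\eta)\Psi(\gamma).$$
The thresholds do not depend on $m,W,k,\alpha$, which proves (3).

For fixed $W$ and $k$, the third term of (3) is a positive constant or infinite, whereas $\Phi(\gamma)\to0$. That term is then inactive, and Part 3 of Theorem II.2 is not needed. ∎

### E. Proof of Theorem II.4

The asymptotic formula for $\Lambda(\epsilon,0)$ is Theorem II.3 with $\alpha=0$.

Now let $1-\alpha=rb_\epsilon$, with $r>0$ fixed. Then $\gamma T=O(\epsilon/b_\epsilon^2)=O(1/\ln(1/\epsilon))\to0$, and $\ln(1/\gamma)\sim\frac12\ln(1/\epsilon)$. Hence
$$\Phi(\gamma)\sim\frac{c\,\epsilon\ln(1/\epsilon)}{2rb_\epsilon}=\frac{p\,b_\epsilon}r,\qquad p\ln\frac1\alpha\sim r\,p\,b_\epsilon.$$
Theorem II.3 gives $\Lambda(\epsilon,1-rb_\epsilon)\sim\min\{r,1/r\}\,p\,b_\epsilon$. The choice $r=1$ gives the required lower bound on the supremum.

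For the upper bound, there are two cases.

- If $1-\alpha\le b_\epsilon$, Part 2 of Theorem II.2 gives $\Lambda\le-p\ln(1-b_\epsilon)\sim p\,b_\epsilon$.
- If $1-\alpha\ge b_\epsilon$, then $\gamma\le\epsilon/b_\epsilon\to0$. Part 1 and the monotonicity of $\Phi$ near zero give $\Lambda\le(1+o(1))\Phi(\epsilon/b_\epsilon)\sim p\,b_\epsilon$.

Both bounds are uniform in $\alpha$. Finally, $(p\,b_\epsilon)^2=\frac p2\,c\,\epsilon\ln(1/\epsilon)$, which gives the square-root formula when $p=2$. ∎

### F. Proof of Theorem II.5

Let $S_n=\sum_{j\le n}\epsilon_j\ln(1/\epsilon_j)$. By hypothesis, $\epsilon_j\ge c_2/j$ for some $c_2>0$, so Assumption II.2 holds. The function $t\ln(1/t)$ is increasing near zero, so $S_n=\Omega(\ln^2n)$. On the other hand, $\ln(1/\gamma_n)=O(\ln n)$. The powers of $\gamma_n$ in Theorems II.1 and II.2 are therefore $e^{o(S_n)}$.

Since $\gamma_n\to0$ and $\alpha,W,k$ are fixed, both theorems apply for every $\eta\in(0,1)$. Moreover, $\Psi(\gamma_j)=\Phi(\gamma_j)$ for all large $j$, and
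$$\sum_{j\le n}\Phi(\gamma_j)\sim\frac{c}{1-\alpha}\,S_n.$$
Theorem II.1 gives
$$\liminf_{n\to\infty}\frac{-\ln P(\tau>n)}{S_n}\ge\frac{(1-\eta)c}{1-\alpha}$$
for every instance. Part 1 of Theorem II.2 gives
$$\limsup_{n\to\infty}\frac{-\ln P(\tau>n)}{S_n}\le\frac{(1+\eta)c}{1-\alpha}$$
for Example 1. Letting $\eta\to0$ proves both claims. ∎
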